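\documentclass[10pt]{article}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\def\Real{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pc{\mathcal{P}}
\def\Tc{\mathcal{T}}
\def\Fc{\mathcal{F}}
\def\Xc{\mathcal{X}}
\def\Yc{\mathcal{Y}}
\def\Nc{\mathcal{N}}
\def\uno{\mathbf{1}}
\def\col{\textnormal{col}}
\def\diag{\textnormal{diag}}
\def\tr{\textnormal{tr}}
\def\xb{\mathbf{x}}
\def\xh{\widehat{\mathbf{x}}}
\def\yb{\mathbf{y}}
\def\zb{\mathbf{z}}
\def\eb{\mathbf{e}}
\def\fb{\mathbf{f}}
\def\gb{\mathbf{g}}
\def\db{\mathbf{d}}
\def\Eb{\mathbf{E}}
\def\Yb{\mathbf{Y}}
\def\Et{\widetilde{\mathbf{E}}}
\def\g{\gamma}
\def\eps{\varepsilon}

\begin{document}

\title{Sharp limits of a consensus Kalman filter with one-way link failures}
\author{Claude}
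\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Battilotti, Cacace and d'Angelo proved that under symmetric link failures their distributed Kalman filter becomes mean square bounded, and approaches the centralized filter, as the number of consensus steps grows. We show that on every connected graph both guarantees are lost once a link can fail in one direction only. Failures are independent over links and time, and we take the worst case over the plants whose innovation signal-to-noise ratio is at most $s$. A constant consensus gain has a critical ratio $s_\delta$. Below it, the worst error covariance tends to $(s_\delta+1)/(s_\delta-s)$ times the centralized one. Above it, some plant has unbounded error for all large numbers of steps. If the gain may change at each step, while staying common to all nodes and in the usual range, the least number of steps for boundedness is asymptotic to $\chi s$ as $s\to\infty$, with an explicit constant $\chi$. Symmetric failures need only order $\log s$ steps. We also find the exact threshold for asymptotic unbiasedness, which is the same for both kinds of failures.
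\end{abstract}

{\bf Keywords}: Distributed filtering, consensus, packet losses, mean square stability, lower bounds.

\section{Introduction}\label{sec:intro}

In a sensor network, a process that no single device can observe may still be estimated at every node, provided that neighbors exchange enough data between two measurements. How much is enough depends on the process, on the topology and on the reliability of the links. We study this question for linear time-invariant stochastic systems in discrete time. The nominal graph is undirected, but a message may be lost while the one traveling in the opposite direction is delivered.

Consensus-based filters alternate a local Kalman update with averaging steps, performed on estimates, measurements or information pairs \cite{olfati,kamal,battistelli}. The effect of the number of steps on reliable networks is analyzed in \cite{DKF,qian}, and limits on the dynamics that can be tracked with one step are studied in \cite{khan}. The Distributed Kalman Filter (DKF) of \cite{DKF} is particularly economical, since at steady state the nodes exchange only their estimates.

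For random link failures, stochastic boundedness of a Kalman-consensus filter is obtained in \cite{liu}. The work closest to ours is \cite{BCD}. It proves that under symmetric failures DKF is asymptotically unbiased and mean square bounded for all large numbers $\g$ of consensus steps, and that its covariance tends to the centralized one as $\g\to\infty$ (Theorems 3 and 4 there). Its conditions on $\g$ (Theorems 5 and 6) are only sufficient, and non-symmetric failures are left for future work.

Non-symmetric losses are better understood in static averaging, where they make the consensus value random. Its variance is studied in \cite{fagnani,tahbaz,pereira,frasca}, and the corresponding error of Push-Sum in \cite{gerencser}. Smaller gains trade speed for accuracy \cite{frasca}, as they do with channel noise \cite{kar}, while extra memory for each link restores the exact average \cite{hadjicostis}. These results concern a single average. In a filter the averaging error re-enters the loop as a multiplicative noise, and such noises are known to create stability thresholds in centralized control \cite{athans,elia}.

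In this paper we determine how far the results of \cite{BCD} extend when a link works in exactly one direction with probability $\eta>0$. We consider all plants, of any dimension and with any placement of the sensors, whose innovation signal-to-noise ratio (SNR) is at most $s$.

The first contribution is the exact critical SNR of a constant consensus gain, together with the exact worst-case covariance below it as $\g\to\infty$ (Theorem \ref{th:wall}). The error can diverge even for a Schur stable plant (Theorem \ref{th:stable}). The second contribution is the exact threshold for unbiasedness (Theorem \ref{th:mean}), which also covers the symmetric case. The third and main contribution is the least number of steps for mean square boundedness, when a common gain in the range of \cite{BCD} is chosen optimally at each step. For a fixed graph and $s\to\infty$ this number is
\[
 (1+o(1))\,\frac{\eta\Lambda^2}{p^2}\,s ,
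\]
where $p$ is the delivery probability and $\Lambda$ is determined by the heat kernel of the graph (Theorem \ref{th:ms}). With symmetric failures it has order $\log s$, so the symmetry assumption of \cite{BCD} saves exponentially many steps. We are not aware of earlier matching bounds for this filter under one-way failures.

Sections \ref{sec:problem} and \ref{sec:dkf} describe the model and the filter. The results are stated in Section \ref{sec:analysis} and evaluated on small networks in Section \ref{sec:examples}. The longer proofs are in the appendix.

\paragraph*{Notation and preliminaries}
$\|\cdot\|$ is the Euclidean or operator norm, $\rho(\cdot)$ the spectral radius, $\preceq$ the semidefinite order and $\otimes$ the Kronecker product. A matrix is Schur if its spectral radius is less than $1$. We write $\col_i$ for vertical stacking, $e_i$ for the coordinate vectors, $\uno\in\Real^N$ for the vector of ones, and $\Pi=I-\uno\uno^\top/N$. In all asymptotic statements the graph and the law of the failures are fixed.

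\section{Problem statement and assumptions}\label{sec:problem}

A \emph{plant} is a system
\begin{equation}
 \xb_{t+1}=A\xb_t+\fb_t,\qquad \yb^{(i)}_t=C_i\xb_t+\gb^{(i)}_t,\quad i=1,\dots,N,
\end{equation}
with $\xb_t\in\Real^n$. The noises are white, centered and mutually independent, with covariances $Q$ and $R_i\succ0$. A node without a sensor has $C_i=0$. Let $C=\col_i(C_i)$, $G_i=C_i^\top R_i^{-1}C_i$ and $G=\sum_iG_i$.

\begin{Assumption}\label{ass:graph}
The nominal graph is undirected and connected, with $N\ge2$ nodes.
\end{Assumption}

The neighbors of $i$ form the set $\Nc^{(i)}$. The Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and orthonormal eigenvectors $u_1,\dots,u_N$. We use the standard bound $\lambda_N\ge1+\max_i|\Nc^{(i)}|\ge2$.

\begin{Assumption}\label{ass:plant}
$(C,A)$ is observable and $(A,Q^{1/2})$ is controllable.
\end{Assumption}

The centralized Kalman filter then has steady-state filtering and prediction covariances $P\succ0$ and $\Sigma\succ0$. They are the unique positive definite solution of
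\begin{equation}\label{eq:riccati}
 \Sigma=APA^\top+Q,\qquad P^{-1}=\Sigma^{-1}+G,
\end{equation}
and $A_C=(I-PG)A$ is Schur \cite{anderson}. The \emph{SNR} of the plant is $\rho(\Sigma G)$. It is the largest ratio, over the output directions, between the two parts $C\Sigma C^\top$ and $\diag_i(R_i)$ of the innovation covariance. For $s>0$, let $\Pc_s$ be the class of all plants that satisfy Assumption \ref{ass:plant} and have SNR at most $s$. Throughout,
\[
 \kappa=1+s,\qquad k=s/\kappa .
\]

Let $\beta^{(ij)}_{t,h}$ be $1$ if node $i$ receives from its neighbor $j$ at consensus step $h$ of time $t$, and $0$ otherwise.

\begin{Assumption}\label{ass:loss}
The pairs $(\beta^{(ij)}_{t,h},\beta^{(ji)}_{t,h})$ are independent and identically distributed over the edges and over $(t,h)$, and independent of the noises. Both entries have mean $p\in(0,1)$, and they differ with probability $\eta$.
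\end{Assumption}

Necessarily $\eta\le2\min\{p,1-p\}\le4p(1-p)$. Symmetric failures have $\eta=0$, and independent directions have $\eta=2p(1-p)$. Assumptions \ref{ass:graph}--\ref{ass:loss} hold in the rest of the paper.

\section{Distributed Kalman Filter with one-way link failures}\label{sec:dkf}

Fig.~\ref{fig:dkf} shows the steady-state filter of \cite{BCD}, with a consensus gain that may depend on the step. A \emph{schedule} of length $\g\ge1$ is a deterministic sequence
\[
 \alpha=(\alpha_0,\dots,\alpha_{\g-1}),\qquad 0<\alpha_h\le1/\lambda_N,
\]
used by all nodes at all times. A \emph{constant gain} is a schedule with $\alpha_h=1/\delta$, $\delta\ge\lambda_N$. The results of \cite{BCD} concern constant gains with $\delta>\lambda_N$.

\begin{figure}[ht]
\hrule\smallskip
\textbf{DKF with schedule $\alpha$, node $i$, time $t$}
\smallskip\hrule
\begin{enumerate}
\item With $K^{(i)}=NPC_i^\top R_i^{-1}$, form
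$\zb^{(i)}_0=A\xh^{(i)}_t+K^{(i)}(\yb^{(i)}_{t+1}-C_iA\xh^{(i)}_t)$.
\item For $h=0,\dots,\g-1$, broadcast $\zb^{(i)}_h$ and form
\[
 \zb^{(i)}_{h+1}=\zb^{(i)}_h+\alpha_h\sum_{j\in\Nc^{(i)}}\beta^{(ij)}_{t,h}(\zb^{(j)}_h-\zb^{(i)}_h).
\]
\item Output $\xh^{(i)}_{t+1}=\zb^{(i)}_\g$.
\end{enumerate}
\hrule
\caption{The steady-state DKF.}\label{fig:dkf}
\end{figure}

Let $\eb^{(i)}_t=\xb_t-\xh^{(i)}_t$ and $\Eb_t=\col_i(\eb^{(i)}_t)$. Initial errors are square integrable and independent of noises and failures. DKF is \emph{asymptotically unbiased} if $\E[\Eb_t]\to0$ for every initial error, and \emph{mean square bounded} if $\sup_t\E\|\Eb_t\|^2<\infty$ for every initial error. Its worst-case covariance ratio is
\begin{equation}
 J(s,\alpha)=\sup\ \limsup_{t\to\infty}\big\|P^{-1/2}\,\E[\eb^{(i)}_t\eb^{(i)\top}_t]\,P^{-1/2}\big\|,
\end{equation}
where the supremum is over the plants in $\Pc_s$, the nodes and the initial errors.

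\begin{Remark}
In \cite{BCD} the gains $K^{(i)}$ are computed by a Push-Sum algorithm. We give the nodes their exact values, so the limits found below are due to the averaging of the estimates alone.
\end{Remark}

\section{Analysis of the DKF with one-way link failures}\label{sec:analysis}

Changes of state and local output coordinates affect neither the SNR nor the covariance ratio. Except in Theorem \ref{th:stable}, we therefore take $P=I$ and $R_i=I$. For a plant in $\Pc_s$, \eqref{eq:riccati} gives
\begin{equation}\label{eq:normal}
\begin{gathered}
 G=I-\Sigma^{-1}\preceq kI,\qquad AA^\top\preceq\Sigma\preceq\kappa I,\qquad C\Sigma C^\top\preceq sI,\\
 A=\Sigma A_C,\qquad Z_0:=I-A_CA_C^\top=G+\Sigma^{-1}Q\Sigma^{-1}.
\end{gathered}
\end{equation}
Define $(L_{t,h}x)_i=\sum_{j\in\Nc^{(i)}}\beta^{(ij)}_{t,h}(x_i-x_j)$. The matrices $W_{t,h}=I-\alpha_hL_{t,h}$ and $M_t=W_{t,\g-1}\cdots W_{t,0}$ are row stochastic, and
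\begin{equation}\label{eq:error}
 \Eb_{t+1}=(M_t\otimes I)\Yb_t,\qquad
 \Yb_t=\col_i\big((I-NG_i)(A\eb^{(i)}_t+\fb_t)-NC_i^\top\gb^{(i)}_{t+1}\big).
\end{equation}
Hence $\E[\Eb_t\Eb_t^\top]$ evolves by an affine map $\Fc$. Its linear part $\Fc_0$ preserves the semidefinite order, and $\Fc(0)\succeq0$.

\subsection{Convergence analysis of the consensus weights}

We drop the index $t$ and write
\[
 M=\uno\mu^\top/N+S,\qquad \mu=M^\top\uno,\qquad S=\Pi M .
\]
Thus $\mu_i/N$ is the weight of node $i$ in the final network average, and $S$ is the remaining disagreement. Note that $S\uno=0$ and $\mu^\top\uno=N$. The mean $\bar M=\prod_h(I-p\alpha_hL)$ has eigenvalues
\[
 \theta_j=\prod_{h=0}^{\g-1}(1-p\alpha_h\lambda_j),\qquad 1=\theta_1>\theta_2\ge\dots\ge\theta_N>0,
\]
and $\E[\mu]=\uno$. We set
\[
 V=\textnormal{Cov}(\mu),\qquad v=\max_iV_{ii},\qquad \sigma^2=\|\E[S^\top S]\|,\qquad b=2(1-p)-\frac{\eta}{pN}.
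\]
Then $V\uno=0$ and $b\ge0$. We will often use
\begin{equation}\label{eq:exp}
 e^{-u/(1-p)}\le1-u\le e^{-u},\qquad 0\le u\le p .
\end{equation}

\begin{Lemma}\label{lem:weights}
Let $\xi^{(i)}_h=W_{h-1}\cdots W_0e_i$. For every schedule:
\begin{enumerate}
\item[(i)] $V_{ii}=\eta\sum_{h=0}^{\g-1}\alpha_h^2\,\E[\xi^{(i)\top}_hL\xi^{(i)}_h]$.
\item[(ii)] $\sigma^2\le\theta_2^{1+c_1}$, where $c_1=\eta(1-p)/(2pN)$.
\item[(iii)] For a constant gain there are $\ell_i\in[\lambda_2,\lambda_N]$ such that
\[
 V_{ii}=\frac{\eta\,(1-1/N-\E\|Se_i\|^2)}{p\,(2\delta-b-p\ell_i)},\qquad \delta\le2\delta-b-p\ell_i<2\delta .
\]
\end{enumerate}
\end{Lemma}

The proof is in Appendix \ref{app:weights}. The idea of (iii), comparing the growth of the variance with the decay of the disagreement, is due to Frasca and Hendrickx \cite{frasca}.

Fix $\delta$ and let $\eta>0$. As $\g\to\infty$, $\sigma\to0$ and $V_{ii}$ increases to a limit $V^\infty_{ii}$. We define the \emph{critical SNR} as $s_\delta=1/\max_iV^\infty_{ii}$. By (iii), for some $\ell\in[\lambda_2,\lambda_N]$,
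\begin{equation}\label{eq:sdelta}
 s_\delta=\frac{Np\,(2\delta-b-p\ell)}{(N-1)\eta},\qquad
 \frac{N}{N-1}\frac{p\delta}{\eta}\le s_\delta<\frac{2N}{N-1}\frac{p\delta}{\eta}.
\end{equation}
Moreover $2V^\infty_{ii}>1/s_\delta$ for all $i$. Hence, for large $\g$, every node satisfies $NV_{ii}\ge v$.

\subsection{Asymptotic analysis of the estimation errors}

When $\sigma$ is small, the filter is governed by the product $sv$. The first lemma gives the upper bound. It depends neither on the dimension of the plant nor on the stability margin of $A_C$.

\begin{Lemma}\label{lem:upper}
There is a constant $c_N$, depending only on $N$, with the following property. Let $sv<1$, $0<\vartheta\le1$ and $c=(1+v+\vartheta)/(1-sv)$. If $c_Nc\kappa^4\sigma\le\vartheta$, then DKF is mean square bounded for every plant in $\Pc_s$, and $J(s,\alpha)\le c$.
\end{Lemma}

The proof is in Appendix \ref{app:upper}. For the lower bounds we use the scalar \emph{test plants} $\Tc(i,s,a)$, $1<a<\sqrt\kappa$, defined by
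\[
 A=a,\qquad Q=\kappa-a^2,\qquad C_i=\sqrt k,\qquad C_j=0\ \ (j\ne i),
\]
with unit measurement noise. They have $P=1$, $\Sigma=\kappa$ and SNR equal to $s$. Let $U=(u_2\ \cdots\ u_N)$, $w_i=U^\top e_i$ and $\Theta=\diag(\theta_2,\dots,\theta_N)$.

\begin{Lemma}\label{lem:testmean}
If the mean error for $\Tc(i,s,a)$ is bounded for every initial error, then
\begin{equation}\label{eq:testmean}
 aI+Ns_aw_iw_i^\top\preceq\Theta^{-1},\qquad s_a=\frac{sa(a-1)}{\kappa-a}.
\end{equation}
If this holds for every $i$, then $\theta_2\le1/(a+s_a)$.
\end{Lemma}

\textit{Proof}. The mean error is multiplied at each time by $a\bar M(I-Nke_ie_i^\top)$. This matrix is similar to the symmetric matrix $a\bar M^{1/2}(I-Nke_ie_i^\top)\bar M^{1/2}$, so boundedness gives $a(I-Nke_ie_i^\top)\preceq\bar M^{-1}$. On the vector $x\uno+Uy$ this reads
\[
 a\|y\|^2+N\big((a-1)x^2-ak(x+w_i^\top y)^2\big)\le y^\top\Theta^{-1}y .
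\]
Since $ak-(a-1)=1-a/\kappa>0$, the maximum over $x$ of the term multiplied by $N$ is $s_a(w_i^\top y)^2$. For the last claim, average \eqref{eq:testmean} over $i$ and use $\sum_iw_iw_i^\top=I$. \hfill$\Box$

\begin{Lemma}\label{lem:testms}
Suppose that $NV_{ii}\ge v$ and $\eps:=2N\sqrt\kappa\,\sigma\le k/4$. Let $v'=(1-4\eps)V_{ii}$. If DKF is mean square bounded for $\Tc(i,s,a)$, then
\[
 D(a):=1-\frac{a^2(1+s^2v')}{\kappa^2}+3\eps>0,\qquad J(s,\alpha)\ge\frac{k(1+v')-3\eps}{D(a)} .
\]
\end{Lemma}

The proof is in Appendix \ref{app:testms}. We can now describe the limit of many consensus steps.

\begin{Theorem}\label{th:wall}
Let $\eta>0$ and fix a constant gain $1/\delta$.
\begin{enumerate}
\item[(i)] If $s<s_\delta$, then for all large $\g$ DKF is mean square bounded on the whole class $\Pc_s$, and
\[
 \lim_{\g\to\infty}J(s,\alpha)=\frac{s_\delta+1}{s_\delta-s}>1 .
\]
\item[(ii)] If $s>s_\delta$, there is a scalar plant in $\Pc_s$ for which mean square boundedness fails for all large $\g$.
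\item[(iii)] If $s$ is large enough, there is a scalar plant in $\Pc_s$ for which it fails for every $\g\ge1$.
\end{enumerate}
\end{Theorem}

\textit{Proof}. As $\g\to\infty$ we have $\sigma\to0$ and $v\to1/s_\delta$. As $a\to\sqrt\kappa$ we have $D(a)\to k(1-sv')+3\eps$.

(i) Boundedness and the upper bound follow from Lemma \ref{lem:upper}, since $\vartheta$ is arbitrary. For the lower bound apply Lemma \ref{lem:testms} at a node with $V_{ii}=v$, let $a\to\sqrt\kappa$, and then let $\g\to\infty$.

(ii) Take $i$ with $V^\infty_{ii}=1/s_\delta$. Since $1+s^2/s_\delta>\kappa$, there is $a\in(1,\sqrt\kappa)$ with $a^2(1+s^2/s_\delta)>\kappa^2$. Then $D(a)<0$ for all large $\g$, and Lemma \ref{lem:testms} excludes boundedness.

(iii) Take $i$ with $Nu_2(i)^2\ge1$ and the plant $\Tc(i,s,\sqrt s)$. For $a=\sqrt s$ we have $s_a/s\to1$ as $s\to\infty$. Suppose that, along a sequence $s\to\infty$, some $\g=\g(s)$ gives boundedness. The first diagonal entry of \eqref{eq:testmean} gives $\theta_2\le1/s_a$. Thus $\g\to\infty$, and $\eps\to0$ by Lemma \ref{lem:weights}(ii), because $c_1>0$. Then $v'\to V^\infty_{ii}>0$ and $D(\sqrt s)\to-\infty$, contradicting Lemma \ref{lem:testms}. \hfill$\Box$

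The test plants are unstable, but divergence does not require an unstable plant.

\begin{Theorem}\label{th:stable}
Let $\eta>0$ and fix a constant gain $1/\delta$. Let $A=A_0+e_1\mathbf a^\top$, where $A_0$ is the $n\times n$ lower shift and $\mathbf a=(a_1,\dots,a_n)^\top$ satisfies $a_n\ne0$ and $\|\mathbf a\|^2>s_\delta$. Let $Q=e_1e_1^\top$, and place a single sensor $C_i=e_1^\top$ at a node with $V^\infty_{ii}=1/s_\delta$. For all small $R_i>0$ and all large $\g$, DKF is not mean square bounded. In particular, this happens for some Schur matrix $A$.
\end{Theorem}

\textit{Proof}. The companion form with $a_n\ne0$ satisfies Assumption \ref{ass:plant}. The last $n$ measurements estimate the state with error covariance $R_iI$, so $P\preceq R_iI$. As $R_i\to0$ we get $\Sigma\to e_1e_1^\top$ and $K^{(i)}/N=\Sigma e_1/(e_1^\top\Sigma e_1+R_i)\to e_1$. As $\g\to\infty$, $\E[M\otimes M]$ converges, because $\sigma\to0$ and $\mu$ is a bounded martingale in $\g$. Hence $\Fc_0$ converges, and its limit acts as
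\[
 \uno\uno^\top\otimes X\ \mapsto\ \uno\uno^\top\otimes\big(A_0XA_0^\top+s_\delta^{-1}(\mathbf a^\top X\mathbf a)\,e_1e_1^\top\big).
\]
Choose $\omega>1$ with $\sum_la_l^2\omega^{-l}=s_\delta$. Then $X=\diag_l(\omega^{-l})$ gives an eigenvector with eigenvalue $\omega$. By continuity, $\Fc_0$ has spectral radius larger than $1$ on the symmetric matrices for small $R_i$ and large $\g$. These are spanned by the semidefinite ones, so some initial second moment has unbounded iterates. For the last claim take the characteristic polynomial $(z-1/2)^n$, for which $a_1=n/2$, with $n$ large. \hfill$\Box$

\subsection{Sharp bounds for the number of consensus steps}

We begin with the mean error, which does not depend on $\eta$. Define
\begin{equation}
 \Xi=sN\max_i\sum_{j=2}^N\frac{u_j(i)^2\,\theta_j}{1-\sqrt{1+s}\;\theta_j}
\end{equation}
if $\sqrt{1+s}\,\theta_2<1$, and $\Xi=\infty$ otherwise.

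\begin{Theorem}\label{th:mean}
Let $\eta\ge0$ and $s>0$, and fix a schedule. If $\Xi<1$, DKF is asymptotically unbiased for every plant in $\Pc_s$. If $\Xi>1$, the mean error is unbounded for some scalar plant in $\Pc_s$ and some initial error.
\end{Theorem}

\textit{Proof}. Suppose that the mean error is bounded for all test plants and initial errors. Letting $a\to\sqrt\kappa$ in Lemma \ref{lem:testmean}, so that $s_a\to s$, we obtain $\sqrt\kappa\,\theta_2<1$ and $sNw_iw_i^\top\preceq\Theta^{-1}-\sqrt\kappa I$ for all $i$. This says that $\Xi\le1$.

Now let $\Xi<1$. Write $\E[\Eb_t]=\uno\otimes x_t+\sqrt N(U\Theta^{1/2}\otimes I)y_t$, and set
\[
 F=\sqrt N\,\col_i(w_i^\top\Theta^{1/2}\otimes C_i),\qquad \zeta_t=(I\otimes A)y_t,\qquad \nu_t=CAx_t+F\zeta_t .
\]
The mean of \eqref{eq:error} becomes
\[
 x_{t+1}=Ax_t-C^\top\nu_t,\qquad y_{t+1}=(\Theta\otimes I)\zeta_t-F^\top\nu_t .
\]
Expanding the squares gives the usual energy identity of the Kalman update,
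\[
 \|x_{t+1}\|^2+\nu_t^\top(I-CC^\top)\nu_t=x_t^\top A^\top\Sigma^{-1}Ax_t+\|F\zeta_t\|^2 .
\]
By \eqref{eq:normal} it implies
\begin{equation}\label{eq:diss1}
 \|x_{t+1}\|^2+\|\nu_t\|^2/\kappa\le\|x_t\|^2+\|F\zeta_t\|^2 .
\end{equation}
Let $B=\sqrt\kappa\,\Theta\otimes I$, so that $0\prec B\prec I$. From $sNw_iw_i^\top\preceq\Xi(\Theta^{-1}-\sqrt\kappa I)$ we get
\[
 \kappa F^\top F=\kappa N\sum_i\Theta^{1/2}w_iw_i^\top\Theta^{1/2}\otimes G_i
 \preceq\frac{\Xi}{k}(I-\sqrt\kappa\,\Theta)\otimes G\preceq\Xi(I-B).
\]
By Schur complements, the symmetric matrix
$H=\left(\begin{smallmatrix}B&\sqrt\kappa F^\top\\ \sqrt\kappa F&0\end{smallmatrix}\right)$
satisfies $I\pm H\succ0$, that is, $\|H\|<1$. It maps $(\zeta_t,-\nu_t)/\sqrt\kappa$ to $(y_{t+1},F\zeta_t)$. Together with \eqref{eq:diss1} and $\|\zeta_t\|^2\le\kappa\|y_t\|^2$, this gives
\[
 \|x_{t+1}\|^2+\|y_{t+1}\|^2\le\|x_t\|^2+\|y_t\|^2-\frac{1-\|H\|^2}{\kappa}\big(\|\zeta_t\|^2+\|\nu_t\|^2\big).
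\]
Thus $\zeta_t\to0$ and $\nu_t\to0$, and so $y_t\to0$. Finally $x_{t+1}=A_Cx_t-C^\top F\zeta_t$ with $A_C$ Schur, so $x_t\to0$. \hfill$\Box$

In particular, $1/\theta_2>\sqrt\kappa+(N-1)s$ suffices for unbiasedness, and this takes order $\log s$ steps. Mean square boundedness takes many more. For a probability vector $\pi\in\Real^N$ let
\begin{equation}\label{eq:Lambda}
\begin{gathered}
 \psi_i(T)=(Le^{-2TL})_{ii},\qquad \psi_\pi=\sum_i\pi_i\psi_i,\\
 \Lambda=\max_\pi\int_0^\infty\sqrt{\psi_\pi(T)}\,dT,\qquad \chi=\frac{\eta\Lambda^2}{p^2}.
\end{gathered}
\end{equation}
Each $\psi_i$ is positive, decreasing and at most $\lambda_Ne^{-2\lambda_2T}$, so the maximum is finite and attained.

\begin{Lemma}\label{lem:schedule}
Let $\eta>0$.
\begin{enumerate}
\item[(i)] Every sequence of schedules with $\theta_2\to0$ has $\liminf\g v\ge\chi$.
\item[(ii)] For $m\to\infty$ there are schedules with $\g\le(1+o(1))m$, $v\le(1+o(1))\chi/m$ and $\sigma\le m^{-5}$.
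\end{enumerate}
\end{Lemma}

The proof is in Appendix \ref{app:schedule}. The optimal schedule follows the heat flow at constant speed in the metric given by \eqref{eq:Lambda}. The same Cauchy--Schwarz principle underlies the thermodynamic length of \cite{salamon}.

Let $\g_*(s)$ be the least length of a schedule that makes DKF mean square bounded for all plants in $\Pc_s$. For $\bar J>1$, let $\g_*(s,\bar J)$ be the least length of a schedule with $J(s,\alpha)\le\bar J$.

\begin{Theorem}\label{th:ms}
If $\eta>0$, then for every $\bar J>1$
\[
 \lim_{s\to\infty}\frac{\g_*(s)}{s}=\chi,\qquad
 \lim_{s\to\infty}\frac{\g_*(s,\bar J)}{s}=\frac{\bar J}{\bar J-1}\,\chi .
\]
\end{Theorem}

\textit{Proof}. Fix $x>\chi$ and use Lemma \ref{lem:schedule}(ii) with $m=\lceil xs\rceil$. Then $\limsup sv\le\chi/x<1$ and $\kappa^4\sigma\to0$. For each $\vartheta$, Lemma \ref{lem:upper} applies when $s$ is large. It gives boundedness and $\limsup J\le x/(x-\chi)$, which proves both upper bounds.

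Conversely, for each $s$ take a schedule that gives boundedness for the $N$ plants $\Tc(i,s,\sqrt s)$. Lemma \ref{lem:testmean} gives $\theta_2\le(1+o(1))/s$, and Lemma \ref{lem:weights}(ii) gives $\eps\to0$. Apply Lemma \ref{lem:testms} at a node with $V_{ii}=v$. From $D(\sqrt s)>0$ we get $sv\le1+o(1)$, and then $D(\sqrt s)=1-sv+o(1)$. If also $J\le\bar J$, the same lemma gives $sv\le1-1/\bar J+o(1)$. Both lower bounds now follow from Lemma \ref{lem:schedule}(i). \hfill$\Box$

\begin{Remark}
The $N$ test plants in this proof are the decoupled coordinates of the single plant $A=\sqrt sI_N$, $Q=I_N$, $C_i=\sqrt ke_i^\top$. The lower bounds therefore hold even if the schedule is chosen with knowledge of the plant.
\end{Remark}

\begin{Corollary}\label{cor:orders}
As $s\to\infty$:
\begin{enumerate}
\item[(i)] If $\eta=0$, then $\g_*(s)$ has order $\log s$.
\item[(ii)] If $\eta>0$ and only constant gains are allowed, with $\delta$ chosen as a function of $s$, the least number of steps for mean square boundedness on $\Pc_s$ has order $s\log s$.
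\item[(iii)] If $\eta>0$, a schedule that gives mean square boundedness on $\Pc_s$ has length at least $(\chi-o(1))s$, even if for each plant the $K^{(i)}$ may be replaced by arbitrary time-invariant gains.
\end{enumerate}
\end{Corollary}

The proof is in Appendix \ref{app:cor}.

\begin{Remark}\label{rem:Lambda}
With $L^\dagger$ the pseudoinverse of $L$,
\[
 \max_iL^\dagger_{ii}\le\Lambda^2\le(1-1/N)/\lambda_2 .
\]
The first bound is the triangle inequality for $\int_0^\infty L^{1/2}e^{-TL}e_i\,dT=(L^\dagger)^{1/2}e_i$. The second follows from the Cauchy--Schwarz inequality and $\int_0^\infty\psi_i(T)e^{\lambda_2T}dT\le1-1/N$.
\end{Remark}

\section{Examples}\label{sec:examples}

The values in this section are computed from the formulas above. Take two nodes and independent directions with $p=1/2$, so that $\eta=b=1/2$ and $\lambda_2=2$. By \eqref{eq:sdelta}, $s_\delta=4\delta-3$.

The choice $\delta=3$ satisfies the condition of \cite{BCD} and has $s_\delta=9$. At $s=4$ the worst-case covariance tends to twice the centralized one. At $s=15$, Theorem \ref{th:mean} compares $(3/2)^\g$ with $19$, so the filter is unbiased on $\Pc_{15}$ exactly when $\g\ge8$. Yet for $\Tc(1,15,\sqrt{15})$ we have $D\to1-390/256<0$, and the mean square error is unbounded for all large $\g$. By Theorem \ref{th:stable}, the same happens for an accurately measured triple integrator, which has $\mathbf a=(3,-3,1)^\top$ and $\|\mathbf a\|^2=19$.

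On the complete graph the two bounds of Remark \ref{rem:Lambda} coincide. With independent directions,
\[
 \g_*(s)=(1+o(1))\,\frac{2(1-p)(N-1)}{pN^2}\,s .
\]
On a path, an end node has $L^\dagger_{11}=(N-1)(2N-1)/(6N)$, so $\chi$ grows at least linearly in $N$.

\section{Conclusions}\label{sec:conclusions}

Among the guarantees on the estimation error proved in \cite{BCD}, unbiasedness extends to one-way failures, while mean square boundedness and asymptotic optimality do not. Smaller consensus gains restore boundedness, at the price of a number of steps that is linear instead of logarithmic in the SNR. We have not decided the boundary cases $s=s_\delta$ and $\Xi=1$. The lower bounds concern the filter of Fig.~\ref{fig:dkf} and do not cover protocols with acknowledgments or with memory for each link, such as \cite{hadjicostis}. The optimal constant for edge-dependent gains and the case of correlated failures are left open.

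\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:weights}}\label{app:weights}

Let $x\in\Real^N$ be deterministic. Each entry of $L_hx$ is a sum over distinct edges, and $\uno^\top L_hx=\sum_{\{i,j\}}(\beta^{(ij)}-\beta^{(ji)})(x_i-x_j)$, summed over the edges. Independence gives
\[
 \E\|(L_h-pL)x\|^2=2p(1-p)\,x^\top Lx,\qquad \E(\uno^\top L_hx)^2=\eta\,x^\top Lx .
\]
Consequently,
\begin{equation}\label{eq:noise}
 \E\|\Pi(L_h-pL)x\|^2=pb\,x^\top Lx .
\end{equation}

(i) The sequence $\uno^\top\xi^{(i)}_h$ is a martingale from $1$ to $\mu_i$, with increments $-\alpha_h\uno^\top L_h\xi^{(i)}_h$. Sum their variances.

(ii) By \eqref{eq:noise}, $\E[W_h^\top\Pi W_h]=\Pi q_h(L)$, where
\[
 q_h(\lambda)=(1-u)^2+b\alpha_hu,\qquad u=p\alpha_h\lambda .
\]
Let $c_0=\eta/(2pN)$, so that $b/2=1-p-c_0$. From $u\le p$, $\alpha_h\le1/2$ and \eqref{eq:exp},
\[
 q_h(\lambda)\le1-(1+c_0)u\le(1-u)e^{-c_0u}\le(1-u)^{1+c_1}.
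\]
Hence $\E\|\Pi W_hx\|^2\le(1-p\alpha_h\lambda_2)^{1+c_1}\|\Pi x\|^2$. Iterate over $h$.

(iii) We have $1-q_h(\lambda)=p\delta^{-2}\lambda(2\delta-b-p\lambda)$. Summing the decrements of $\E\|\Pi\xi^{(i)}_h\|^2$ gives
\[
 1-\frac1N-\E\|Se_i\|^2=\frac{p}{\delta^2}\sum_h\E\big[\xi^{(i)\top}_h\big((2\delta-b)L-pL^2\big)\xi^{(i)}_h\big].
\]
The formula follows from (i) and $\lambda_2L\preceq L^2\preceq\lambda_NL$. Finally, $0<b+p\ell_i\le2(1-p)+p\lambda_N\le\lambda_N\le\delta$. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:upper}}\label{app:upper}

We construct $\Xc\succ0$ with $\Fc(\Xc)\prec\Xc$. Since $A_C$ may have arbitrarily slow modes, perturbations are measured against the matrix
\[
 Z=\sum_{m\ge0}2^{-m-1}A_C^mZ_0(A_C^\top)^m .
\]
Without the weights $2^{-m-1}$, the terms are semidefinite and sum to $I$. Therefore
\[
 0\prec Z\preceq I/2,\qquad A_CZA_C^\top=2Z-Z_0,\qquad G_i\preceq G\preceq Z_0\preceq2Z .
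\]
Let $|Y|_Z=\|Z^{-1/2}YZ^{-1/2}\|$. This norm is submultiplicative, because $Z\preceq I$. So a product of factors $x_lI+Y_l$ equals $(\prod_lx_l)I+Y$ with $|Y|_Z\le\prod_l(|x_l|+|Y_l|_Z)$. We have $|G_i|_Z\le2$ and $|Z_0|_Z\le2$. Also $|\Sigma-I|_Z\le2\kappa$, since $0\preceq\Sigma-I=\Sigma G\preceq\kappa G$.

For $0<\eps_0\le\vartheta$ set
\[
 X=cI-\vartheta Z\succ0,\qquad \Xc=\uno\uno^\top\otimes X+\eps_0I\otimes Z,\qquad \Sigma_X=AXA^\top+Q\preceq c\Sigma .
\]
Let $A_i=(I-NG_i)A$. By \eqref{eq:error}, $\Fc(\Xc)=\E[(M\otimes I)\Yc(M\otimes I)^\top]$, where $\Yc$ has blocks
\[
 \Yc_{ij}=(I-NG_i)\Sigma_X(I-NG_j)+1_{\{i=j\}}\big(N^2G_i+\eps_0A_iZA_i^\top\big).
\]
By \eqref{eq:normal},
\begin{gather*}
 AA^\top=\Sigma(I-Z_0)\Sigma,\qquad AZA^\top=\Sigma(2Z-Z_0)\Sigma,\\
 \Sigma_X=\Sigma+(c-1)AA^\top-\vartheta AZA^\top .
\end{gather*}
The product rule then gives a constant $c'\ge1$, depending only on $N$, such that
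\begin{equation}\label{eq:Zbounds}
 |A_iZA_i^\top|_Z\le c'\kappa^2,\qquad |\Yc_{ij}-cI|_Z\le c'c\kappa^2 .
\end{equation}

\emph{The disagreement.} Let $M_0=\uno\mu^\top/N$ and $\Yc'=\Yc-c\,\uno\uno^\top\otimes I$. Since $M\uno=M_0\uno=\uno$,
\begin{multline*}
 (M\otimes I)\Yc(M\otimes I)^\top-(M_0\otimes I)\Yc(M_0\otimes I)^\top\\
 =(S\otimes I)\Yc'(M\otimes I)^\top+(M_0\otimes I)\Yc'(S\otimes I)^\top .
\end{multline*}
The outer factors commute with $I\otimes Z^{-1/2}$. Moreover $\|M\|,\|M_0\|\le\sqrt N$ and $\E\|S\|\le\sqrt N\sigma$. By \eqref{eq:Zbounds}, the expectation of this difference is at most $2N^2c'c\kappa^2\sigma\,I\otimes Z$.

\emph{The average.} We have $\E[(M_0\otimes I)\Yc(M_0\otimes I)^\top]=\uno\uno^\top\otimes X^+$, with $X^+=N^{-2}\sum_{i,j}(1+V_{ij})\Yc_{ij}$. Let $\widetilde C=\col_i((\mu_i-1)C_i)$. Using $V\uno=0$,
\[
 X^+=A_CXA_C^\top+Z_0+\E\big[\widetilde C^\top(I+C\Sigma_XC^\top)\widetilde C\big]+\frac{\eps_0}{N^2}\sum_i\E[\mu_i^2]A_iZA_i^\top .
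\]
The third term is at most $(1+cs)\sum_iV_{ii}G_i\preceq(1+cs)vZ_0$. The fourth is at most $\eps_0c'\kappa^2Z$, because $\sum_i\mu_i^2\le N^2$. The first equals $X-\vartheta Z-(c-\vartheta)Z_0$. The definition of $c$ says that $c-\vartheta=1+(1+cs)v$, so the multiples of $Z_0$ cancel:
\[
 X^+\preceq X-(\vartheta-\eps_0c'\kappa^2)Z .
\]

Choose $\eps_0=\vartheta/(c'\kappa^2)$ and $c_N=4N^2c'^2$. Then $\Fc(\Xc)\preceq\Xc-\frac{\eps_0}{2}I\otimes Z$. In particular $\Fc_0(\Xc)\preceq\omega\Xc$ for some $\omega\in(0,1)$. If the initial second moment is at most $(1+m)\Xc$, with $m\ge0$, the one at time $t$ is at most $(1+m\omega^t)\Xc$. The diagonal blocks of $\Xc$ are $X+\eps_0Z\preceq cI$, and the lemma follows. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:testms}}\label{app:testms}

Let $\bar\eb_t=\uno^\top\Eb_t/N$, $\Et_t=\Pi\Eb_t$ and $\db_t=k(a\eb^{(i)}_t+\fb_t)+\sqrt k\,\gb^{(i)}_{t+1}$. Then $\Yb_t=a\Eb_t+\fb_t\uno-N\db_te_i$, and
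\begin{align}
 \Et_{t+1}&=S(a\Et_t-N\db_te_i),\label{eq:dis}\\
 \bar\eb_{t+1}&=(a\bar\eb_t+\fb_t-\db_t)+(\mu-\uno)^\top(a\Et_t/N-\db_te_i).\label{eq:avg}
\end{align}
Here $(S,\mu)$ is independent of $(\Eb_t,\fb_t,\gb^{(i)}_{t+1})$, so the two terms in \eqref{eq:avg} are orthogonal.

Start from $\Eb_0=0$. The second moments $\Fc^t(0)$ are nondecreasing and bounded, hence convergent. For a fixed linear function $\mathbf w_t$ of $(\Eb_t,\fb_t,\gb^{(i)}_{t+1})$, define the seminorm $[\mathbf w]=\lim_t(\E\|\mathbf w_t\|^2)^{1/2}$. Put $X=[\bar\eb]^2$. By convexity, $X\le J(s,\alpha)$.

From \eqref{eq:dis}, $[\Et]\le\sigma(a[\Et]+N[\db])$. Since $a\sigma\le1/2$,
\begin{equation}\label{eq:small}
 a[\Et]\le\eps[\db].
\end{equation}
We have $\|V\|\le\tr(V)\le N^2V_{ii}$. The triangle inequality for $[V^{1/2}(a\Et/N-\db e_i)]$ and \eqref{eq:avg} then give
\begin{equation}\label{eq:split}
 X\ge[a\bar\eb+\fb-\db]^2+(1-\eps)^2V_{ii}[\db]^2 .
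\end{equation}

Let $\db^0_t=k(a\bar\eb_t+\fb_t)+\sqrt k\,\gb^{(i)}_{t+1}$. Then $[\db^0]^2=k^2(a^2X+Q)+k$ lies between $k^2a^2X+k$ and $s(X+1)$. By \eqref{eq:small}, $[\db-\db^0]\le\eps[\db]$, and so
\[
 \frac{[\db^0]}{1+\eps}\le[\db]\le\frac{[\db^0]}{1-\eps}.
\]
The second term in \eqref{eq:split} is therefore at least $v'(k^2a^2X+k)$. For the first, write
\[
 a\bar\eb_t+\fb_t-\db_t=\Big(\frac a\kappa\bar\eb_t-(\db_t-\db^0_t)\Big)+\Big(\frac{\fb_t}{\kappa}-\sqrt k\,\gb^{(i)}_{t+1}\Big).
\]
The first group depends only on $\Eb_t$, so the two groups are orthogonal. Using $a\sqrt s\le\kappa$ and $\eps\le1/4$,
\[
 [a\bar\eb+\fb-\db]^2\ge\frac{a^2X}{\kappa^2}-\frac{2a}{\kappa}\sqrt X\,\eps[\db]+k\ge\frac{a^2X}{\kappa^2}+k-3\eps(X+1).
\]
Substitution in \eqref{eq:split} gives $D(a)X\ge k(1+v')-3\eps>0$, which proves both claims. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:schedule}}\label{app:schedule}

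Let $\tau_h=p\alpha_h$ and $T_h=\sum_{l<h}\tau_l$. Let $\pi$ attain the maximum in \eqref{eq:Lambda}, and write $\bar\xi^{(i)}_h=\E[\xi^{(i)}_h]=\prod_{l<h}(I-\tau_lL)e_i$.

(i) By \eqref{eq:exp}, $\theta_2\to0$ forces $T_\g\to\infty$, and hence $\g\to\infty$. It is enough to consider a subsequence on which $\g v$ is bounded, so that $v\to0$. Lemma \ref{lem:weights}(i) and Jensen's inequality give
\[
 v\ge\sum_i\pi_iV_{ii}\ge\frac{\eta}{p^2}\sum_h\tau_h^2\bar\psi_h,\qquad
 \bar\psi_h=\sum_i\pi_i\,\bar\xi^{(i)\top}_hL\bar\xi^{(i)}_h .
\]
Fix $T>0$ and consider the steps with $T_h\le T$. By \eqref{eq:exp} they satisfy $\bar\psi_h\ge\psi_\pi(T/(1-p))>0$. Their lengths $\tau_h$ therefore tend to zero uniformly, and $\bar\psi_h=\psi_\pi(T_h)+o(1)$ uniformly on these steps. By the Cauchy--Schwarz inequality,
\[
 \g v\ge\frac{\eta}{p^2}\Big(\sum_{h:\,T_h\le T}\tau_h\bar\psi_h^{1/2}\Big)^2\longrightarrow\frac{\eta}{p^2}\Big(\int_0^T\sqrt{\psi_\pi}\Big)^2 .
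\]
Let $T\to\infty$.

(ii) Maximality of $\pi$ gives $\int_0^\infty\sqrt{\psi_\pi+x\psi_i}\le\sqrt{1+x}\,\Lambda$ for $x>0$. Subtract $\Lambda$, divide by $x$ and apply Fatou's lemma as $x\to0$. For the probability density $\phi=\sqrt{\psi_\pi}/\Lambda$ we obtain
\begin{equation}\label{eq:kkt}
 \int_0^\infty\psi_i/\phi\le\Lambda^2\qquad\text{for every }i .
\end{equation}

Cut the interval $[0,10\log m/\lambda_2]$ at the multiples of $m^{-1/2}$ and at the points $T$ where $m\int_0^T\phi$ is an integer. Call the pieces $I_h=[T_h,T_{h+1}]$, and let $\tau_h$ be their lengths. For large $m$, $\alpha_h=\tau_h/p$ is a schedule. It satisfies
\[
 \g\le m+O(\sqrt m\log m),\qquad \sigma^2\le\theta_2\le m^{-10},\qquad \sum_h\tau_h^2\to0 .
\]
Since $\int_{I_h}\phi\le1/m$, the Cauchy--Schwarz inequality gives $\tau_h^2\le m^{-1}\int_{I_h}1/\phi$. Also $\psi_i(T_h)\le e^{2\lambda_N\tau_h}\psi_i(T)$ for $T\in I_h$. Hence, by \eqref{eq:kkt},
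\begin{equation}\label{eq:riemann}
 \sum_h\tau_h^2\psi_i(T_h)\le(1+o(1))\Lambda^2/m\qquad\text{for every }i .
\end{equation}

It remains to control $\Delta_h=\E\|\Pi(\xi^{(i)}_h-\bar\xi^{(i)}_h)\|^2$. By \eqref{eq:exp},
\[
 \E[\xi^{(i)\top}_hL\xi^{(i)}_h]\le\psi_i(T_h)+\lambda_N\Delta_h .
\]
With \eqref{eq:noise} this yields
\[
 \Delta_{h+1}\le e^{-2\lambda_2\tau_h}\Delta_h+\frac{b\lambda_N}{p}\tau_h^2\big(e^{-2\lambda_2T_h}+\Delta_h\big),\qquad\Delta_0=0 .
\]
So $1+e^{2\lambda_2T_h}\Delta_h$ grows by a factor at most $1+O(\tau_h^2)$ at step $h$. Uniformly in $h$, it follows that
\[
 \Delta_h\le o(1)\,e^{-2\lambda_2T_h}\le o(1)\sum_j\psi_j(T_h).
\]
Lemma \ref{lem:weights}(i) and \eqref{eq:riemann} now give $V_{ii}\le(1+o(1))\chi/m$. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor:orders}}\label{app:cor}

For the upper bounds in (i) and (ii), take $\delta=\max\{\lambda_N,2\eta s/p\}$ and $\g=\lceil10\delta\log s/(p\lambda_2)\rceil$. Lemma \ref{lem:weights} gives $sv\le1/2$ and $\sigma\le s^{-5}$, so Lemma \ref{lem:upper} applies for large $s$.

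For the lower bounds, Lemma \ref{lem:testmean} gives $\theta_2\le(1+o(1))/s$. Since $\theta_2\ge(1-p)^\g$, (i) follows. In (ii), the proof of Theorem \ref{th:ms} gives $sv\le1+o(1)$, while Lemma \ref{lem:weights}(iii) gives $v\ge\eta(1-1/N-\sigma^2)/(2p\delta)$. Thus $\delta$ is at least of order $s$. By \eqref{eq:exp}, $\g\ge(1-p)\delta\log(1/\theta_2)/(p\lambda_2)$, which is at least of order $s\log s$.

For (iii), let $a=\sqrt s$ and write the gain used for $\Tc(i,s,a)$ as $Nk_i/\sqrt k$, with $k_i\in\Real$. Boundedness forces the symmetric matrix $a\bar M^{1/2}(I-Nk_ie_ie_i^\top)\bar M^{1/2}$ to have norm at most $1$. Applying it to $\uno/\sqrt N$ gives
\[
 s\big((1-k_i)^2+k_i^2(N\bar M_{ii}-1)\big)\le1 ,
\]
where $N\bar M_{ii}\ge1$. Hence $k_i\to1$ for all $i$, and $\theta_2\le\tr(\bar M)-1\le(1+o(1))/s$. As before, $\eps\to0$.

Take $i$ with $V_{ii}=v$ and set $\db_t=k_i(a\eb^{(i)}_t+\fb_t+\gb^{(i)}_{t+1}/\sqrt k)$. Equations \eqref{eq:dis}--\eqref{eq:split} do not use the value of the gain, so they remain valid. By \eqref{eq:small}, $(1+k_i\eps)[\db]>k_i\sqrt{sX}$. Then \eqref{eq:split} gives $X>0$ and $X\ge(1-o(1))svX$. Thus $sv\le1+o(1)$, and Lemma \ref{lem:schedule}(i) completes the proof. \hfill$\Box$

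\end{document}
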